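# Delaying a Fast Attacker with a Team of Slightly Slower Defenders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much time a team of slow defenders can gain by blocking a faster attacker. We take the point-target game of Das, Dorothy, Bell and Shishika with $N$ defenders of speed at most $\nu<1$ and capture radius $r$. They start together at distance $r$ from the unit-speed attacker, directly between it and the target. For fixed $N$ and $\nu\to1$, the largest delay they can force on the way to a distant target has order $r(1-\nu)^{-1}$ for one defender and $r(1-\nu)^{-5/2}$ for two. For $N\ge3$ it lies between constant multiples of $r(1-\nu)^{-N-1/2}$ and $r(1-\nu)^{-N-1}$. In this limit, the effects of the defenders therefore multiply. For $N\ge2$, the greatest distance from which they can defend the target lies between constant multiples of $r(1-\nu)^{-N}$ and $r(1-\nu)^{-N-2}$. All bounds come from explicit strategies.

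## I. Introduction

Target-defense games go back to Isaacs [1], and most of their theory assumes that the defenders can match the attacker's speed. Slower defenders must rely on their capture disks. They may surround the attacker [2], close a gap through which it wants to pass [3], or circle a target area in step with it [4].

The closest work to ours is that of Das, Dorothy, Bell and Shishika [5]. Their single slow defender races the attacker to a point, and gains time by *blocking*, that is, by making the attacker go around its disk. Write $\varepsilon=1-\nu$. By Theorem 1 of [5], a defender directly in front of the attacker wins from distance $\nu r/\varepsilon$. How much more can a team achieve from the same position?

A wall of $N$ disks is $N$ times as wide as one disk, which suggests a factor of $N$. The true gain is far larger. Let $\Delta_N$ be the largest delay that the team can force when the target is distant. For fixed $N$ and $\varepsilon\to0$, we prove
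$$\Delta_1\asymp r\varepsilon^{-1},\qquad \Delta_2\asymp r\varepsilon^{-5/2},$$
$$c_N\,r\varepsilon^{-N-1/2}\le\Delta_N\le C^N r\varepsilon^{-N-1}\qquad(N\ge3).$$
We do not determine the exact exponent for $N\ge3$, but the gap is $1/2$ for every such $N$.

On the attacker's side, Chernous'ko [6] showed that a faster evader can keep a positive clearance from finitely many pursuers while staying near a prescribed straight motion. Later work covers countably many pursuers [7], linear dynamics [8], and a very fast robber on a grid [9]. Our attacker borrows from [6], [7] the idea of nesting maneuvers at separated scales.

There are two main differences from this literature. First, the clearance in [7] shrinks by a factor of order $\varepsilon^2$ or smaller per pursuer. Our attacker loses only one power of $\varepsilon$ for each defender after the second, because it keeps changing which defenders it circles. Second, we give a defender strategy showing that this rate cannot be improved. We know of no earlier lower bound whose exponent grows with $N$.

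Section II formulates the problem, and Section III gives two kinematic estimates. Sections IV and V construct the strategies of the defenders and the attacker. Section VI derives the bounds on the delay and the winning regions.

## II. Problem Formulation

A static target $T$ lies in the plane. The attacker's position $\mathbf x_A$ moves with speed at most $1$. Each of $N$ defenders moves with speed at most $\nu\in(0,1)$, and defenders may overlap. The attacker is *captured* if its distance to some defender is less than $r$. It wins if it reaches $T$ uncaptured before any defender comes within distance $r$ of $T$. Otherwise the defenders win. For $N=1$ this is the game of [5], except that we bound the speeds instead of fixing them.

We use the *head-on start*. All defenders begin at one point of the segment from the attacker to $T$, at distance $r$ from the attacker and $\rho>r$ from $T$. Let $\mathbf n$ be the unit vector along this segment towards $T$. The *delay* of a play is $t_f-(\rho+r)$ if the attacker wins at time $t_f$, and $+\infty$ otherwise.

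A defender strategy is a nonanticipative map from attacker paths to defender paths. Define
$$\Delta_N\triangleq\limsup_{\rho\to\infty}\ \sup_{\text{defender strategies}}\ \inf_{\text{attacker paths}}\ \text{delay},$$
and let $L_N$ be the supremum of the distances $\rho$ from which the defenders can force a win.

Our attacker strategies use finitely many straight segments, each ended by a condition on the positions observed so far. They therefore generate a play, segment by segment, against every defender strategy.

By scaling, we take $r=1$ in Sections III–V and in all proofs.

## III. Leads and Lags

For a defender at $\mathbf x_D$, let $\mathbf z=\mathbf x_D-\mathbf x_A$.

### A. Defender's Lead

Here and in Section IV, assume that $\varepsilon\le1/2$ and that no capture occurs, so $\|\mathbf z\|\ge1$. The *height* of a point $\mathbf x$ is $\mathbf n\cdot\mathbf x$. Put $y=\mathbf n\cdot\mathbf z$ and $\xi=\|\mathbf z-y\mathbf n\|$. A defender is *directly ahead* if $\xi=0$ and $y>0$.

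For $0<\sigma\le1/2$, the defender's *lead at rate $\sigma$* is
$$\Lambda_\sigma\triangleq\min\{\mathbf v\cdot\mathbf z:\ \|\mathbf v\|\le1,\ \mathbf n\cdot\mathbf v\ge\sigma\}=\min_{\sigma\le q\le1}\big(qy-\sqrt{1-q^2}\,\xi\big).\tag{1}$$
If $y\ge0$, the minimum is attained at $q=\sigma$. For $q\le1/2$, the derivative of the last expression in $q$ lies between $y$ and $2\|\mathbf z\|$. Hence, for $\sigma\le\sigma'\le1/2$,
$$(\sigma'-\sigma)\,y^+\le\Lambda_{\sigma'}-\Lambda_\sigma\le2(\sigma'-\sigma)\|\mathbf z\|,\tag{2}$$
where $x^\pm=\max(\pm x,0)$. We also have
$$\|\mathbf z\|\le2y^++2\Lambda_\sigma^-.\tag{3}$$
For $y\ge0$, this follows by solving (1) for $\xi$. For $y<0$, it holds because some admissible unit vector $\mathbf v$ lies within $30^\circ$ of $-\mathbf z$. By (2) and (3),
$$\Lambda_\sigma\ge0\quad\Longrightarrow\quad y\ge\tfrac12\ \text{ and }\ \Lambda_{\sigma'}\ge\tfrac12(\sigma'-\sigma).\tag{4}$$

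A defender *chases at rate $\sigma$* if $\dot{\mathbf x}_D=\nu\mathbf v$ for a minimizer $\mathbf v$ in (1). The right side of this differential inclusion is bounded and upper semicontinuous, with nonempty compact convex values, so a solution exists [10]. The minimizers are the supergradients of the concave function $\Lambda_\sigma$, so the distance between two solutions cannot increase. The solution is thus unique and nonanticipative.

A chasing defender rises at speed at least $\nu\sigma$, and at exactly $\nu\sigma$ while $y>0$. When we name no rate, its "lead" refers to the rate in use.

**Lemma 1 (Lead Estimate).** *Let a defender chase at rate $\sigma$ on $[t_0,t_1]$. Let $s$ be the last time in this interval at which it is directly ahead, or $s=t_0$ if there is none. For every $t\in(s,t_1]$,*
$$\Lambda_\sigma(t_1)\ge\Lambda_\sigma(s)+\frac{(y(t)-y(s))^2}{2(t-s)}-2\varepsilon(t_1-s).\tag{5}$$
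*If $y\ge Y$ whenever the defender is directly ahead, as always holds with $Y=1$, then*
$$\Lambda_\sigma(t_1)\ge\min\{\Lambda_\sigma(t_0),\sigma Y\}-2\varepsilon(t_1-t_0).\tag{6}$$

*Proof.* After time $s$, the minimizer $\mathbf v$ is a unit vector. Almost everywhere, $\dot\Lambda_\sigma=\mathbf v\cdot\dot{\mathbf z}=\nu-\mathbf v\cdot\dot{\mathbf x}_A$. Therefore
$$\|\dot{\mathbf z}\|^2\le\nu^2+1-2\nu\,\mathbf v\cdot\dot{\mathbf x}_A=1-\nu^2+2\nu\dot\Lambda_\sigma,$$
so $\dot\Lambda_\sigma\ge\dot y^2/2-2\varepsilon$. Integration and the Cauchy–Schwarz inequality give (5). A defender directly ahead has $\Lambda_\sigma=\sigma y$, which gives (6). ∎

### B. Defender's Lag

The *lag* of a defender in a unit direction $\mathbf w$ is $-\mathbf w\cdot\mathbf z$. It is a lower bound on the distance to the attacker.

**Lemma 2 (Lag Estimate).** *Suppose that over a time $t>0$ the attacker is displaced by $t\mathbf w+\mathbf e$, where $\|\mathbf e\|\le E$. Let $\boldsymbol\delta$ be the change in the relative position of a defender, or of the mean of several defenders. Then the lag increases by*
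$$-\mathbf w\cdot\boldsymbol\delta\ge\tfrac14\varepsilon t+\tfrac12\sqrt\varepsilon\,\|\boldsymbol\delta\|-2E.\tag{7}$$

*Proof.* Squaring $\|\boldsymbol\delta+\mathbf e+t\mathbf w\|\le\nu t$ gives
$$-\mathbf w\cdot(\boldsymbol\delta+\mathbf e)\ge\frac{\|\boldsymbol\delta+\mathbf e\|^2}{2t}+\frac{\varepsilon t}{2}\ge\frac{\varepsilon t}4+\frac{\sqrt\varepsilon}2\|\boldsymbol\delta+\mathbf e\|.$$
Now use $\|\mathbf e\|\le E$. ∎

## IV. The Blocking Relay

A lead can decay at speed of order $\varepsilon$. To rebuild their leads, the defenders take turns cutting a chord while the others keep the attacker below a bent path. Each turn raises the rate by $O(\sqrt\varepsilon)$, so about $\varepsilon^{-1/2}$ turns are affordable. The attacker can interfere only by coming close. In that case $N-1$ defenders block it at a lower rate, and the relay starts afresh.

Defenders are *in formation at rate $\sigma$* if they have the same height and each has $\Lambda_\sigma\ge0$. By (2), they are then in formation at all higher rates. Put
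$$H_1=\varepsilon^{-1},\qquad H_N=\varepsilon^{-N-1/2}\quad(N\ge2).$$

**Theorem 1 (Holding).** *Let $N\ge1$ and $0\le\gamma<a<b\le1/2$. There are $c_0,\varepsilon_0>0$, depending only on $N,\gamma,a,b$, such that the following holds for $\varepsilon<\varepsilon_0$. Let $N$ defenders be in formation at rate $a$. Let a finish line, perpendicular to $\mathbf n$, start at a distance $g\in(0,c_0H_N]$ above them and rise at speed $\nu\gamma$. Then they have a strategy under which, unless capture occurs:*

1. *every defender always chases at some rate in $[a,b]$;*
2. *some defender is always strictly higher than the attacker;*
3. *all defenders reach the finish line simultaneously, in formation at rate $b$.*

Let $\Gamma$ be the distance from the highest defender to the finish line. Under properties 1 and 2, the highest defender rises at speed at most $\nu b$, and
$$\tfrac12(a-\gamma)\le-\dot\Gamma\le\tfrac12.\tag{8}$$
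The play therefore lasts between $2g$ and $2g/(a-\gamma)$.

The rest of this section proves Theorem 1 by induction on $N$. Lowering $b$ strengthens the claim, so assume $b=a+7\eta$ with $\eta\le a/1000$. Put $\sigma_j=a+j\eta$. Constants $c,C>0$ depend only on $N,\gamma,a,b$, and $\varepsilon$ is taken sufficiently small after all constants are chosen.

### A. The Final Stretch

Let $\ell_0=\eta(a-\gamma)/8$. Suppose that the team is in formation at rate $\sigma_6$ and that $\varepsilon\Gamma\le\ell_0$. By (4), each defender has $\Lambda_b\ge\eta/2$.

Let all chase at rate $b$. Over a time $2\Gamma/(a-\gamma)$, the loss in (6) is at most $\eta/2$. The leads thus stay nonnegative, so the defenders stay above the attacker and rise together to the finish line. This also proves the theorem for $N=1$. From now on, $N\ge2$.

### B. Regrouping

**Lemma 3.** *There is $c_1>0$ with the following property. Suppose that $N-1$ defenders are in formation at rate $a$, and that all $N$ are within distance $d\le d_*\triangleq c_1H_{N-1}$ of the attacker. Then, respecting properties 1 and 2, the whole team can reach a formation at rate $\sigma_4$ in a time between $1$ and $Cd$.*

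*Proof.* Call the $N-1$ defenders *guards* and the other one the *spare*. The spare chases at rate $\sigma_2$ throughout. Measure time from now, and height from the attacker's present position.

The guards first apply the induction hypothesis with $(\gamma,a,b)$ replaced by $(0,\sigma_0,\sigma_1)$, and with $g=Md$, where $M=512/\eta^2$. They finish at a time $t_1\in[Md,Cd]$. Until then, they and the attacker have height at most $d+\nu\sigma_1t$. The spare rises at speed at least $\nu\sigma_2$, with equality when it is above the attacker, so its height stays within $d$ of $\nu\sigma_2t$. At time $t_1$ it is therefore above the guards by some
$$g'\in[\eta t_1/4,\ t_1].$$

The guards next apply the hypothesis with $(\sigma_2,\sigma_3,\sigma_4)$ and $g=g'$. Both applications are permitted if $c_1$ is small. The spare stays above the attacker, and hence on the new finish line. The guards reach its height at a time $t_2\le Ct_1$, in formation at rate $\sigma_4$. By (8), the spare has $y(t)\ge\eta(t_2-t)/2$ on $[t_1,t_2]$.

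It remains to show that the spare has $\Lambda_{\sigma_2}(t_2)\ge0$. Apply Lemma 1 on $[0,t_2]$. If $s\ge t_1$, then
$$\Lambda_{\sigma_2}(t_2)\ge(a\eta/2-2\varepsilon)(t_2-s)\ge0.$$
If $s<t_1$, then $\Lambda_{\sigma_2}(s)\ge a\,y(s)^+-2d$, whether or not $s=0$. Since $y(t_1)\ge g'$, either $y(s)\ge g'/2$ or $y(t_1)-y(s)\ge g'/2$. In both cases (5) gives
$$\Lambda_{\sigma_2}(t_2)\ge\eta^2t_1/128-2d-2\varepsilon t_2\ge0.\qquad∎$$

### C. One Cycle of the Relay

For a scale $\ell\ge\ell_0$, put
$$\kappa=48\sqrt{N\varepsilon},\qquad\tau=\frac{\ell}{8N\varepsilon},\qquad y_*=\frac{8\ell}a,$$
so that $\kappa^2\tau=288\ell$. Let $\sigma_5\le\sigma\le\sigma_6-2N\kappa$. The team is *$(\sigma,\ell)$-ready* if all heights agree and, after renumbering, defender 1 has $\Lambda_\sigma\ge-\ell$ while the others have $\Lambda_\sigma\ge\ell$.

A *cycle* starts from such a state and has $N$ rounds of duration $2\tau$. In round $j$, put $\sigma'=\sigma+2(j-1)\kappa$.

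- Defender $j$, the spare, chases at rate $\sigma'+\kappa$.
- The others, the guards, chase at rate $\sigma'$ for time $\tau$, and then at rate $\sigma'+2\kappa$.

An *alarm* stops the cycle as soon as the guards have $y\le y_*$.

**Lemma 4.** *A cycle without an alarm ends with equal heights and with $\Lambda_{\sigma+2N\kappa}\ge2\ell$ for every defender. At an alarm, the guards are in formation at rate $a$. The spare then has lead at least $-2\ell$ and is above the guards by some $G\in[0,\kappa\tau]$. The largest distance $d$ from a defender to the attacker at the alarm satisfies*
$$d\le2G+C\ell\le C\kappa\tau\le C\ell/\sqrt\varepsilon.\tag{9}$$

*Proof.* Before an alarm, the spare is at least as high as the guards, so all defenders are above the attacker. The height difference grows from $0$ to $\nu\kappa\tau$ at the middle of each round, and returns to $0$.

A defender directly ahead has lead at least $ay_*=8\ell$, and no defender's rate decreases. By (2) and (6), the minimum of a defender's lead and $8\ell$ falls at speed at most $2\varepsilon$. Over the whole cycle it falls by at most $\ell/2$.

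The spare begins its round with $\Lambda_{\sigma'}\ge-\ell$. We claim that it ends the round with lead at least $8\ell-4\varepsilon\tau$. This is clear if it is ever directly ahead. Otherwise, let $y_0$ and $y_1$ be its values of $y$ at the start and the middle of the round. By (2) and (5), its final lead is at least
$$-\ell+\kappa y_0+\frac{(y_1-y_0)^2}{2\tau}-4\varepsilon\tau.$$
Since $y_1\ge\kappa\tau/2$, either $y_0$ or $y_1-y_0$ is at least $\kappa\tau/4$. The two middle terms thus sum to at least $\kappa^2\tau/32=9\ell$, proving the claim.

This gives the first assertion. It also shows that guards always have lead at least $\ell/2$, and the spare at least $-2\ell$. At an alarm, (3) gives $\|\mathbf z\|\le2y_*$ for each guard. By (2),
$$\Lambda_a\ge\ell/2-28\eta y_*\ge0.\tag{10}$$
Finally, (9) follows from (3). ∎

We only use scales up to
$$\ell_{\max}\triangleq\mu\,\varepsilon^{3/2}H_N,$$
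where $\mu>0$ is a small constant. The constants $c,C$ do not depend on $\mu$.

After an alarm with $d\le d_*$, the team regroups by Lemma 3. If $N\ge3$, then (9) gives $d\le C\mu H_{N-1}\le d_*$, so this covers every alarm.

### D. Exchanging Roles When $N=2$

For $N=2$ we have $\ell\le\mu/\varepsilon$ and $d_*=c_1/\varepsilon$, and an alarm may have $d>d_*$. For small $\mu$, (9) then gives $G\ge d_*/4$. Call the guard $D_1$ and the spare $D_2$, and put
$$t_0=\frac{\min(c_1,\eta)}{4\varepsilon}\le G.$$

From now on $D_2$ chases at rate $\sigma-\kappa$, where $\sigma$ is the starting rate of the interrupted cycle. Its rate drops by at most $4\kappa$. By (2) and (9), its new lead is at least $-2\ell-C\kappa^2\tau\ge-C\ell$.

For time $t_0$, let $D_1$ chase at rate $\sigma_1$. By (4) and (6), its lead stays nonnegative, so it stays above the attacker. The height difference grows at a speed between $\eta$ and $1$. Thus $D_2$ has $y\ge G$ throughout, and its $y$ increases by at least $\eta t_0-y_*\ge\eta t_0/2$. By Lemma 1, its lead becomes at least
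$$\min\{aG,\ \eta^2t_0/8-C\ell\}-2\varepsilon t_0\ge8\ell,$$
provided $\mu$ is small.

Next let $D_1$ chase at rate $\sigma$ until the heights agree or $D_2$ has $y\le y_*$. The height difference is at most $2\kappa\tau$ and closes at speed at least $\kappa/2$, so this takes at most $4\tau$. By (6), the final leads of $D_1$ and $D_2$ are at least $-\ell/2$ and $7\ell$. There are two outcomes.

- If the heights agree, the pair is $(\sigma,\ell')$-ready for every $\ell'\in[\ell/2,\ell]$. We call this an *exchange*.
- Otherwise, $D_2$ has $\Lambda_a\ge0$ as in (10). By (3), both defenders are within $C\ell\le d_*$ of the attacker, and they regroup.

### E. Scheduling the Cycles

Let $k$ count the cycles completed since the start or the last regrouping. While $\varepsilon\Gamma>\ell_0$, the team plays a cycle with
$$\sigma=\sigma_5+2N\kappa k,\qquad\ell=\min\{2^k\ell_0,\ \ell_{\max},\ \varepsilon\Gamma\},$$
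and answers any alarm as above. It then plays the final stretch.

*The team is always ready.* A cycle together with its response to an alarm lasts at most
$$2N\tau+4\tau+C\ell/\sqrt\varepsilon\le\ell/\varepsilon\le\Gamma.$$
By (8), $\Gamma$ is at most halved in this time. After an exchange, the next scale therefore lies in $[\ell/2,\ell]$. After a completed cycle it is at most $2\ell$, and Lemma 4 applies. At the start or after regrouping, (4) gives $\Lambda_{\sigma_5}\ge\eta/2\ge\ell_0$.

*The rates stay at most $\sigma_6$.* A completed cycle lowers $\Gamma$ by at least $c\ell/\varepsilon$. Among the cycles counted by $k$, there are thus $O(\log(1/\varepsilon))$ with $\ell=2^k\ell_0$ or $\ell=\varepsilon\Gamma$, and at most $Cg\varepsilon/\ell_{\max}$ with $\ell=\ell_{\max}$. Hence
$$2N\kappa(k+1)\le C\sqrt\varepsilon\log\frac1\varepsilon+\frac{Cg}{\mu H_N}\le\eta$$
when $c_0$ and $\varepsilon$ are small.

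*The schedule ends correctly.* Each repetition takes a time bounded below, so by (8) there are finitely many. An exchange requires $\ell\ge c/\sqrt\varepsilon>2\ell_0$ by (9), so the schedule cannot stop just after one. When it stops, the team is therefore in formation at rate $\sigma_6$, and Section IV-A applies.

Properties 1 and 2 hold in every stage. This proves Theorem 1. ∎

## V. Passing a Team

In this section $\nu\in(0,1)$ is arbitrary and all constants are absolute. For large constants $B$ and $K$, set $F_0=0$, $R_0=1$, $R_1=2$, and
$$F_m=\frac{BR_m}\varepsilon\ \ (m\ge1),\qquad R_2=\frac{KNF_1}\varepsilon,\qquad R_m=KF_{m-1}\ \ (m\ge3).$$
Then $F_N\le C^N\varepsilon^{-N-1}$. For $m\ge2$,
$$R_m\ge KF_{m-1},\qquad\varepsilon R_m\ge K\max\{NF_1,F_{m-2}\}.\tag{11}$$

A set of defenders is *safe* if, for each $j$, its $j$-th nearest member is at distance at least $R_j$ from the attacker. Subsets of safe sets are safe. A safe set of $m-1$ defenders stays safe if we add one at distance at least $R_m$.

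**Theorem 2 (Passing).** *For suitable $B$ and $K$, the following holds. Let $S$ be a safe set of $m$ defenders, $1\le m\le N$, and let $\mathbf u$ be a unit vector. The attacker has two procedures, during which no member of $S$ captures it.*

- *The pass $P_m(\mathbf u)$ applies if $\min(m,2)$ members are within distance $2R_m$. It takes time at most $F_m$. At its end $S$ is safe, and some $\min(m,2)$ members have lag at least $3R_m$ in direction $\mathbf u$ and distance at most $3F_m$.*
- *The run $Q_m(\mathbf u)$ has velocity $\mathbf u$ forever, except during finitely many passes of total duration at most $2F_m$. The set $S$ is safe at every free time, meaning every time not strictly inside a pass.*

Let $Q_0(\mathbf u)$ be straight motion. During $Q_m$, estimate (7) holds with $E=4F_m$, so no lag in direction $\mathbf u$ falls by more than $8F_m$. We prove Theorem 2 by induction on $m$ in the next two subsections.

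### A. Building Runs from Passes

Assume that $P_1$, $P_m$ and the runs $Q_j$, $j<m$, are available. At free times, $Q_m(\mathbf u)$ follows the first applicable rule.

1. If $m\ge2$ and two members are within $2R_m$, make the *large pass* $P_m(\mathbf u)$. Then ignore the two passed members, and continue with $Q_{m-2}(\mathbf u)$ against the rest.
2. If a member is within distance $4$, make the *small pass* $P_1(\mathbf u)$ against it.
3. Move with velocity $\mathbf u$.

During a small pass, the other members stay beyond $2R_m-2F_1\ge R_m$. So $S$ is safe at free times up to the large pass. Afterwards, the two ignored members keep lag at least $3R_m-8F_{m-2}\ge R_m$, and $S$ is again safe at free times.

We claim that no member causes two small passes before the large pass. Consider the first repetition, and let $t$ be the time between that member's two passes. Its lag has fallen from at least $6$ to at most $4$, so another small pass occurred in between. Estimate (7) with $E=2NF_1$ gives $t\le16NF_1/\varepsilon$. When that other pass began, our member was therefore within $4+2t\le2R_m$. Rule 1 would have applied, a contradiction.

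Thus (7) holds with $E=2NF_1$ before the large pass. The total duration of passes is at most $F_1$ if $m=1$, and at most $NF_1+F_m+2F_{m-2}\le2F_m$ otherwise.

### B. Building Passes from Smaller Runs

Assume that $P_j$ and $Q_j$ are available for $j<m$, and put $R=100R_m$. To perform $P_m(\mathbf u)$, the attacker circles an *anchor*. This is a set of $\min(m,2)$ defenders, each within $2R_m$ when appointed. The first anchor is given by the hypothesis of $P_m$.

Let $\bar{\mathbf z}$ be the anchor's mean relative position, and let $\psi\in[0,\pi]$ be its angle with $\mathbf u$. We measure progress by
$$\Phi=\psi-100\,(\|\bar{\mathbf z}\|/R-1)^2.$$

The runs below are stopped only at their free times. Waiting for one takes at most $F_{m-1}$. At each free time, $S$ will consist of a safe set of $m-1$ members and one member at distance at least $R_{m-1}$. Every proper subset of $S$ is then safe, so the next run can start.

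One *exit rule* overrides the opening, legs and switches below. At the first free time when an anchor member has lag at least $R/4$ in direction $\mathbf u$, the attacker goes to the closing stage.

**Opening.** Let $\mathbf w$ point directly away from the farthest member of $S$. Run $Q_{m-1}(\mathbf w)$ against the others until $\|\bar{\mathbf z}\|\ge R$. The farthest member keeps lag at least $R_m-8F_{m-1}\ge R_{m-1}$. By (7), this stage takes at most $CR/\varepsilon$. It ends with $\Phi\ge-1$.

**Legs.** The attacker now repeats legs, each starting with $\Phi\ge-1$. This inequality implies $3R/4\le\|\bar{\mathbf z}\|\le5R/4$, so some anchor member $f$ is at distance at least $3R/4$. Also $\psi<2\pi/3$, since the exit rule has not applied.

On the disk of radius $R/4$ about $\bar{\mathbf z}$, replace $\psi$ by a smooth signed angle that agrees with it at the center. This gives a function $\tilde\Phi\le\Phi$, with equality at the center. Its gradient there has norm between $1/(2R)$ and $C/R$, and its Hessian on the disk has norm at most $C/R^2$.

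Let $\mathbf w=-\nabla\tilde\Phi/\|\nabla\tilde\Phi\|$, evaluated at the center, and run $Q_{m-1}(\mathbf w)$ against $S\setminus\{f\}$. Let $t$ be the elapsed time and $\boldsymbol\delta$ the change in $\bar{\mathbf z}$. For a small constant $\beta$, the leg is *completed* at the first free time with
$$\|\boldsymbol\delta\|+\sqrt\varepsilon\,t\ge\beta\sqrt\varepsilon\,R.\tag{12}$$
It is *interrupted* if the run calls for a large pass before then, which requires $m\ge3$.

A leg contains only small passes, and none if $m=1$. By (11), estimate (7) holds with $E\le2\varepsilon R/K$. For $K$ large in terms of $\beta$, the left side of (12) stays below $2\beta\sqrt\varepsilon R$. Thus $t\le2\beta R$, and $f$ stays beyond $R/2$.

By (7) and Taylor's formula, a completed leg raises $\Phi$ by at least
$$\frac1{2R}\Big(\frac{\beta\varepsilon R}4-\frac{4\varepsilon R}K\Big)-C\beta^2\varepsilon\ \ge\ \frac{\beta\varepsilon}{32}\ \ge\ \frac{\varepsilon t}{64R}.\tag{13}$$
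Here we first choose $\beta$ small and then $K$ large. In the same way, an interrupted leg lowers $\Phi$ by at most $C(K^{-1}+\beta^2)\varepsilon\le\varepsilon/100$.

**Switches.** After an interrupted leg, the attacker changes its anchor. If $\psi>\pi/2$, let $\mathbf w=\mathbf u$. Otherwise, choose $\mathbf w\perp\bar{\mathbf z}$ with $-\mathbf w$ pointing towards increasing $\psi$.

Perform $P_{m-1}(\mathbf w)$ against $S\setminus\{f\}$. Meanwhile $f$ stays beyond $R/4$. The two passed defenders are within $3F_{m-1}\le2R_m$, and they become the new anchor. Then run $Q_{m-2}(\mathbf w)$ against the other $m-2$ members. Both anchor members keep lag at least $3R_{m-1}-8F_{m-2}\ge R_{m-1}$.

In the case $\psi>\pi/2$, continue until the exit rule applies, which takes at most $CR/\varepsilon$ by (7). Otherwise, stop when the new mean $\bar{\mathbf z}'$ has norm at least $R$, say after running for time $t$, and start a new leg. By (7), the lag of $\bar{\mathbf z}'$ in direction $\mathbf w$ is then
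$$\lambda\ge\tfrac14\varepsilon t+\tfrac14\sqrt\varepsilon\,R.$$

Put $\alpha=\arcsin(\lambda/\|\bar{\mathbf z}'\|)$. The oriented angle from $\mathbf u$ to $\bar{\mathbf z}'$ lies in $[\psi+\alpha,\ \psi+\pi-\alpha]$. Since $\psi\le\pi/2$, the new unsigned angle is at least $\psi+\alpha\ge\psi+\lambda/(2R)$. Moreover, $\|\bar{\mathbf z}'\|-R\le2F_{m-2}$, so by (11) the new quadratic term in $\Phi$ is at most $\varepsilon/100$.

The interrupted leg and the switch together last at most $R+t$. They raise $\Phi$ by at least
$$\frac{\varepsilon t}{8R}+\frac{\sqrt\varepsilon}8-\frac\varepsilon{50}\ge\frac{\varepsilon(R+t)}{10R}.\tag{14}$$

**Closing.** By (13) and (14), every leg does start with $\Phi\ge-1$. Since $\Phi\le\pi$, the finished legs and switches are finite in number and last at most $CR/\varepsilon$ in total. An unfinished one lasts at most $CR/\varepsilon$ by (7). So the exit rule applies within time $CR/\varepsilon$.

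At that moment, one anchor member has lag between $R/4$ and $R/4+2F_{m-1}\le R$ in direction $\mathbf u$. The other, if there is one, has lag at least $-5R$. Indeed, $\|\bar{\mathbf z}\|\le2R$, except in a switch with $\psi>\pi/2$, where both lags are positive.

Run $Q_{m-1}(\mathbf u)$ against all but the first of these members, and stop at the first free time after a further $24R/\varepsilon$. That member keeps lag at least $R_m$, so $S$ ends safe. By (7), each anchor member ends with lag at least $R-8F_{m-1}\ge3R_m$.

The whole pass lasts at most $CR_m/\varepsilon$, with $C$ independent of $B$. Choose $B\ge\max(C,2)$. The duration is then at most $F_m$, and the anchor members end within $2R_m+2F_m\le3F_m$. This proves Theorem 2. ∎

### C. A Shorter Detour Against Two Defenders

**Lemma 5.** *From the head-on start with $N=2$, the attacker can avoid capture while moving with velocity $\mathbf n$ except for a total time $C\varepsilon^{-5/2}$.*

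*Proof.* Repeat Section V-B with $\mathbf u=\mathbf n$, a single defender as anchor, and $R=KF_1/\sqrt\varepsilon$. Open by moving with velocity $-\mathbf n$ until the anchor is at distance $R$. Both distances then exceed $4$.

Legs are now straight, so $E=0$ and (13) holds. A leg is interrupted when the other defender comes within distance $4$. In a switch, choose $\mathbf w$ as before, perform $P_1(\mathbf w)$ against that defender, appoint it as anchor, and move straight in direction $\mathbf w$.

The former anchor begins the switch at distance at least $R/2$, with nonnegative lag in direction $\mathbf w$. Whenever it is within $R/4$ during the switch, (7) with $E=2F_1$ shows that its lag is at least
$$\sqrt\varepsilon R/8-4F_1>4.$$
It therefore stays beyond distance $4$. The new anchor starts within $3F_1\le R/2$ with positive lag, so (14) also holds.

The exit rule thus applies within time $CR/\varepsilon\le C\varepsilon^{-5/2}$. The attacker then uses $Q_1(\mathbf n)$ against the other defender forever. The anchor keeps lag at least $R/4-8F_1>1$. ∎

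## VI. Delay and Winning Regions

We now apply Sections IV and V to the head-on start.

**Theorem 3 (Defender Guarantee).** *For every $N\ge1$ there are $c_N,\varepsilon_N>0$ such that, for $\varepsilon<\varepsilon_N$:*

- *if $\rho\ge rH_N$, the defenders can force a delay of at least $c_NrH_N$;*
- *if $N\ge2$ and $\rho\le c_NrH_{N-1}/\varepsilon$, the defenders win.*

*Proof.* The head-on start is a formation at every rate. Apply Theorem 1 with $(\gamma,a,b)=(0,\frac14,\frac12)$ and $g=\min(\rho,c_0H_N)$. Unless captured, the attacker stays below the finish line for time at least $2g$. It then needs at least $\rho-g$ more. So it cannot arrive before time $\rho+g$, and the delay is at least $g-1$. This proves the first claim.

For the second, let $N-1$ defenders use this strategy with $g=\min(\rho,c_0H_{N-1})$. The last defender goes straight to the target. It gets within distance $1$ at time
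$$(\rho-1)/\nu<\rho+2\varepsilon\rho\le\rho+g,$$
provided $c_N\le c_0/2$. ∎

**Theorem 4 (Attacker Guarantee).** *There is an absolute constant $C$ with the following property. Put*
$$E_1=C\varepsilon^{-1},\qquad E_2=C\varepsilon^{-5/2},\qquad E_N=C^N\varepsilon^{-N-1}\quad(N\ge3).$$
*For every $\nu\in(0,1)$, $N\ge1$ and $\rho\ge r(E_N+3)/\varepsilon$, the attacker wins with delay at most $rE_N$.*

*Proof.* If $N\ne2$, the attacker moves with velocity $-\mathbf n$ for time $R_N/\varepsilon$, which makes the team safe. It then uses $Q_N(\mathbf n)$. If $N=2$, it uses Lemma 5. In both cases it avoids capture and stays within $E_N$ of $\mathbf x_A(0)+t\mathbf n$.

At time $t_1=(E_N+3)/\varepsilon$, it turns straight towards $T$. No defender has come within distance $1$ of $T$, since $\rho-\nu t_1\ge3$. From then on, the attacker's distance to $T$ is at most $\rho+1+E_N-t$, while each defender's is at least $\rho-\nu t$. The second exceeds the first by at least $2$. The attacker therefore wins by time $\rho+1+E_N$. ∎

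**Corollary 1.** *For fixed $N$ and $\varepsilon\to0$, we have $\Delta_1\asymp r\varepsilon^{-1}$ and $\Delta_2\asymp r\varepsilon^{-5/2}$. For $N\ge3$,*
$$c_Nr\varepsilon^{-N-1/2}\le\Delta_N\le C^Nr\varepsilon^{-N-1},$$
$$c_Nr\varepsilon^{-N-1/2}\le L_N\le C^Nr\varepsilon^{-N-2}.$$
*For two defenders, $c_2r\varepsilon^{-2}\le L_2\le Cr\varepsilon^{-7/2}$.*

**Remark 1.** The lower bound on the delay needs no instantaneous information. The defenders can play against the attacker's position of $r/2$ time units earlier, with $r/2$ as their capture radius. Only the constant changes.

**Remark 2.** Theorems 3 and 4 hold in every dimension at least two. Sections III and IV never use the dimension. In Section V, the attacker can stay in a plane through its starting point and $T$, and evade the defenders' projections onto that plane.

## VII. Conclusion

For a fixed team whose speed approaches the attacker's, the delay gained by blocking has exponent $N+O(1)$ in $1/(1-\nu)$. For $N\ge2$, so does the distance from which the target can be defended. The defenders achieve this with a relay in which any $N-1$ of them can hold the attacker while the last one rejoins. The attacker limits them by circling a changing pair of defenders.

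The delay exponent is exactly $1$ for one defender and $5/2$ for two. Its value for $N\ge3$, and the exact order of $L_N$, remain open. Our thresholds $\varepsilon_N$ are very small and depend on $N$, so the lower bounds do not address moderate speed ratios, or $N\to\infty$ at a fixed speed.
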